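\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Res}{\mathcal{R}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}[2]{\begin{pmatrix}#1\\#2\end{pmatrix}}
\newcommand{\row}[2]{\begin{pmatrix}#1&#2\end{pmatrix}}
\newcommand{\up}{\mathsf{u}}
\newcommand{\dn}{\mathsf{d}}
\newcommand{\tr}{\mathsf{t}}

\title{Dimension-free residual bounds for complex nonsymmetric\\ algebraic Riccati equations}
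\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case speed of the classical iterations for complex nonsymmetric algebraic Riccati equations (NAREs) whose two groups of Gershgorin discs are disjoint. After a diagonal scaling, this class contains the nonsingular M-matrix equations and the complex classes of Liu and Xue and of Dong, Li and Liu. We prove that the $k$th Newton iterate from zero has residual at most $100\,q\,2^{-k/2}$ in the $\infty$-norm, where $q$ is the largest Gershgorin radius. The bound does not depend on the dimension, on the diagonal entries or on the gap between the two groups. Real M-matrix equations attain it up to a factor of order $\sqrt{\log k}$, so Newton's method needs asymptotically two steps per bit of residual in the worst case. For the doubling algorithms with parameters satisfying a disc condition, we prove a dimension-free bound of the same order, with a constant depending only on the radii in that condition. This order is attained by SDA. The trivial, Jacobi and Gauss--Seidel fixed-point iterations have no dimension-free rate. We also show that the shrink-and-shift algorithm applies to the class of Dong, Li and Liu, which they left open. The upper bounds rest on an estimate for the ladder times of a random walk with arbitrary time-dependent drift.

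\medskip
\noindent\textit{Keywords:} nonsymmetric algebraic Riccati equations; comparison matrix; Newton's method; doubling algorithms; worst-case residual; random walk.
\end{abstract}

\section{Introduction}

We consider the complex nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{nare}
\Res(X):=XCX-XD-AX+B=0
\end{equation}
for an unknown $X\in\mathbb{C}^{m\times n}$, with coefficients $A\in\mathbb{C}^{m\times m}$, $B\in\mathbb{C}^{m\times n}$, $C\in\mathbb{C}^{n\times m}$ and $D\in\mathbb{C}^{n\times n}$. The coefficients are collected in
\[
H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix},\qquad Q=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}.
\]

We use the following notation. The $(i,j)$ entry of a matrix $M$ is $[M]_{ij}$. The absolute value $|M|$ and inequalities between real matrices are entrywise. The vector of ones is $\one$, and $\|\cdot\|$ is the $\infty$-norm, that is, the largest absolute row sum. A nonsingular M-matrix is a real square matrix $M$ with nonpositive off-diagonal entries such that $Mv>0$ for some $v>0$. Linear maps on $\mathbb{C}^{m\times n}$ are identified with their matrices in the standard basis. All iterations are carried out in exact arithmetic.

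Complex NAREs are usually studied through a real comparison matrix.

\begin{definition}[\citealp{DLL}]
For $\omega\in[0,1]$, the matrix $Q_\omega$ has diagonal entries $\omega\operatorname{Re}[Q]_{ii}+(1-\omega)\operatorname{Im}[Q]_{ii}$ and off-diagonal entries $-|[Q]_{ij}|$. The NARE \eqref{nare} is in class $\mathbb{H}^\omega$ if $Q_\omega$ is a nonsingular M-matrix.
\end{definition}

The case $\omega=1$ is the class $\mathbb{H}^*$ of \citet{LX}, which arises from Laplace transforms in Markov modulated fluid flows. It contains the class $\mathbb{H}^+$ of \citet{Guo07} and the class $\mathbb{M}$, in which $Q$ itself is a nonsingular M-matrix. Our arguments need only the following condition.

\begin{definition}
Put
\[
q_i=\sum_{j\ne i}|[Q]_{ij}|,\qquad q=\max_i q_i,\qquad
\delta=\min_{i\le n<j}\bigl(|[Q]_{ii}+[Q]_{jj}|-q_i-q_j\bigr).
\]
The NARE \eqref{nare} is in class $\mathbb{G}$ if $\delta>0$. Equivalently, the union $\Gamma$ of the first $n$ Gershgorin discs of $H$ does not meet the other $m$ discs.
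\end{definition}

Since $|z|\ge\omega\operatorname{Re}z+(1-\omega)\operatorname{Im}z$, the condition $Q_\omega\one>0$ implies $\delta>0$. Every equation in class $\mathbb{H}^\omega$ satisfies this condition after a positive diagonal similarity.

Much is known about convergence for a fixed equation. For class $\mathbb{M}$, Newton's method and the fixed-point iterations were analysed by \citet{GL} and \citet{Guo01}. The doubling algorithms SDA, SDA-ss and ADDA are due to \citet{GLX}, \citet{BMP} and \citet{WWL}, respectively. The complex theory was developed by \citet{LX}, \citet{GLiuX} and \citet{DLL}. In these results Newton's method and the doubling algorithms converge quadratically, but the estimates deteriorate as the equation approaches the critical case. In that case convergence is in general only linear \citep{GH,CCG}. Worst-case bounds for Newton's method on monotone polynomial systems were obtained by \citet{EKLa} and \citet{SEY}. They concern the forward error, and they grow with the number of unknowns and the bit size of the coefficients.

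These results do not say how many steps suffice for a whole class. In the experiments of \citet{DLL}, with $m=n=512$ and a residual stopping test, Newton's method always stops after two to four steps, while SDA takes between four and twenty. It is natural to ask whether the number of Newton steps is bounded in terms of the tolerance alone. We show that it is, and we find the rate. Our results are as follows.

\begin{enumerate}
\item In class $\mathbb{G}$, the Newton iterates $\Phi_k$ with $\Phi_0=0$ satisfy
\[
\|\Res(\Phi_k)\|\le 100\,q\,2^{-k/2}
\]
for all $k$, $m$ and $n$ (Theorem~\ref{newton}).
\item For each $k\ge2$ there is an equation in class $\mathbb{M}$ with $Q\one>0$ and $\|\Res(\Phi_k)\|\ge c\,q\,2^{-k/2}/\sqrt{\log k}$, where $c>0$ is absolute (Theorem~\ref{lower}). Thus the worst-case rate is exactly $1/\sqrt2$. For comparison, the residual of the scalar critical equation $x^2-2x+1=0$ decreases at the rate $1/4$.
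\item The trivial, Jacobi and Gauss--Seidel fixed-point iterations have no dimension-free rate, even in class $\mathbb{M}$ (Theorem~\ref{fixed}).
\item ADDA and SDA, with complex parameters satisfying a disc condition, have residual $O(2^{-k/2})$ with a constant depending only on the radii in that condition, and SDA attains this order (Theorems~\ref{adda} and~\ref{sdalower}). A bound of the same order, together with quadratic convergence, holds for SDA-ss with an explicit parameter when $Q_\omega\one>0$ (Theorem~\ref{ss}).
\end{enumerate}

We know of no earlier dimension-free and gap-free rate for these iterations, even in class $\mathbb{M}$. The applicability of SDA-ss to class $\mathbb{H}^\omega$ was left open by \citet{DLL}; the case in which the diagonal of $Q$ lies on one ray was treated by \citet{DL}.

Several ingredients come from earlier work. The comparison with a real equation follows \citet{Guo07} and \citet{LX}. Path interpretations of the real equation and of its algorithms are due to \citet{Ram}, \citet{BOT} and \citet{BNP}. The relation between Newton steps and the Strahler order of trees is due to \citet{EKLb}. Sums of Bernoulli variables were used to bound the residual of a different iteration, that of Krasnosel'ski\u{\i} and Mann, by \citet{CSV}. The main new steps are Lemma~\ref{ladder}, the reduction of the Riccati residual to it, and the construction in Section~\ref{seclower}.

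The paper is arranged as follows. Section 2 contains the preliminaries, including the random walk estimate. Section 3 constructs the extremal solution. Sections 4, 5 and 6 treat Newton's method, the fixed-point iterations and the doubling algorithms. Section 7 gives the conclusions.

\section{Preliminary knowledge}

The first lemma is standard and follows by comparing Neumann series.

\begin{lemma}\label{compare}
Let $\Lambda_1-N_1$ be a nonsingular M-matrix, with $\Lambda_1$ positive diagonal and $N_1\ge0$. If $\Lambda_2$ is diagonal, $|\Lambda_2|\ge\Lambda_1$ and $|N_2|\le N_1$, then $\Lambda_2-N_2$ is nonsingular and $|(\Lambda_2-N_2)^{-1}|\le(\Lambda_1-N_1)^{-1}$.
\end{lemma}

For the rest of this section, let $0<p<1$ and let $\epsilon_1,\epsilon_2,\dots$ be independent with $\Prob(\epsilon_t=1)=p$ and $\Prob(\epsilon_t=0)=1-p$. We call them coins. Put $\kappa=0.47/\sqrt{p(1-p)}$.

\begin{lemma}\label{binom}
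Let $Z$ be the sum of $L\ge1$ coins.
\begin{enumerate}
\item \textup{\citep{BCV}.} $\Prob(Z=y)\le\kappa/\sqrt L$ for every $y$.
\item If distinct elements of $\mathcal J\subset\mathbb Z$ differ by at least $h$, then $\Prob(Z\in\mathcal J)\le\kappa/\sqrt L+1/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cited paper proves that every atom of a sum of independent Bernoulli variables is at most $0.4688\ldots$ divided by its standard deviation. This gives part 1. The binomial distribution is unimodal, so for $x>0$ the set $\{y:\Prob(Z=y)>x\}$ consists of $\ell(x)$ consecutive integers. At most $1+\ell(x)/h$ of them lie in $\mathcal J$. Integrate over $0<x<\kappa/\sqrt L$ and use $\int\ell(x)\,dx=1$.
\end{proof}

The next lemma says that a walk is unlikely to reach a given level late and then wait long for the next level. Nothing is assumed about the drift, and the time at which the level is reached is not confined to any window.

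\begin{lemma}\label{ladder}
Let $c_1,c_2,\ldots\in\{0,1\}$ be any fixed sequence. Put $S_t=\sum_{u=1}^t(\epsilon_u-c_u)$ and $\tau_j=\inf\{t\ge0:S_t=j\}$. Then, for all integers $j,L\ge1$,
\[
\Prob\bigl(L\le\tau_j<\infty,\ \tau_{j+1}>\tau_j+L\bigr)\le\frac{49.5}{\sqrt{Lp(1-p)}}.
\]
The same bound holds for the walk $-S$.
\end{lemma}

\begin{proof}
The walk $-S$ has the same form, with $1-\epsilon_u$ and $1-c_u$ in place of $\epsilon_u$ and $c_u$. So it suffices to treat $S$. Fix $j$, write $\theta_i=\tau_{i+1}-\tau_i$ when $\tau_i<\infty$, and denote the probability in the statement by $f(L)$.

The part of the event on which $\tau_j\le t_0$ involves only $c_1,\dots,c_{t_0+L}$. By monotone convergence we may therefore assume that $c_u=1$ for all large $u$. Then $f(L)=0$ for large $L$, and
\[
K=\max_{L\ge1}\sqrt L\,f(L)
\]
is finite. We may assume $K>0$. For any integer $h\ge1$, the difference $f(L)-f(2L)$ is at most the sum of the probabilities of the three events
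\begin{align*}
\mathcal E_1&=\{L\le\tau_j<2L,\ \theta_j>L\},\\
\mathcal E_2&=\{2L\le\tau_j<\infty,\ \theta_j>L,\ \tau_{j+h}\le\tau_j+2L\},\\
\mathcal E_3&=\{2L\le\tau_j<\infty,\ L<\theta_j\le2L,\ \tau_{j+h}>\tau_j+2L\}.
\end{align*}

On $\mathcal E_1$ we have $\max_{L\le t\le2L}S_t=j$. This maximum is $S_L$ plus a variable independent of $S_L$. Hence $\Prob(\mathcal E_1)\le\kappa/\sqrt L$.

For $\mathcal E_2$, let $\tau_i'$ and $\theta_i'$ refer to the walk $S'_v=S_{2L+v}-S_{2L}$, and put
\[
\mathcal J=\{i\ge0:\ \tau'_i<\infty,\ \theta_i'>L,\ \tau'_{i+h}\le\tau_i'+2L\}.
\]
If $i<i'<i+h$ were both in $\mathcal J$, then $\tau'_{i+h}-\tau'_i\ge\theta'_i+\theta'_{i'}>2L$, which is impossible. So distinct elements of $\mathcal J$ differ by at least $h$. On $\mathcal E_2$ we have $j-S_{2L}\in\mathcal J$, and $\mathcal J$ is independent of $S_{2L}$. Lemma~\ref{binom} gives $\Prob(\mathcal E_2)\le\kappa/\sqrt{2L}+1/h$.

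For $\mathcal E_3$, put $L_1=\lceil L/2\rceil$. On $\mathcal E_3\cap\{\tau_j=t\}$ we have $\theta_j>L_1$ and
\begin{equation}\label{window}
j+1\le\max_{L+1\le v\le2L}S_{t+v}\le j+h-1.
\end{equation}
The event $\{\tau_j=t,\ \theta_j>L_1\}$ depends only on the first $t+L_1$ coins. Condition on all coins except those with indices $t+L_1+1,\dots,t+L+1$. The maximum in \eqref{window} is then a constant plus the sum of these coins, of which there are at least $L/2$. Summing over $t$, we get
\[
\Prob(\mathcal E_3)\le f(L_1)\,\frac{(h-1)\kappa}{\sqrt{L/2}}\le\frac{2K\kappa(h-1)}{L}.
\]

Choose $h=\lceil\sqrt{L/(2K\kappa)}\,\rceil$. Then both $1/h$ and $2K\kappa(h-1)/L$ are at most $\sqrt{2K\kappa/L}$. At a value of $L$ where the maximum $K$ is attained, the three estimates give
\[
K\le\frac K{\sqrt2}+\Bigl(1+\frac1{\sqrt2}\Bigr)\kappa+2\sqrt{2K\kappa}.
\]
Therefore $\sqrt{K/\kappa}\le(2\sqrt2+\sqrt{10})/(2-\sqrt2)<\sqrt{105}$. Finally, $105\cdot0.47<49.5$.
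\end{proof}

We now let a Markov chain choose the drift. Let $P=(P_{ij})_{i,j=1}^2\ge0$ be partitioned like $Q$, with $\|P\|<1$. Let $i_0,i_1,\dots$ be a Markov chain on $\{1,\dots,n+m\}$ with transition matrix $P$, killed with the remaining probability and independent of the coins. Put $c_t=1$ if the chain is alive at time $t$ and $i_t\le n$, and $c_t=0$ otherwise, and define $S_t$ as in Lemma~\ref{ladder}. Conditioning on the chain shows that Lemma~\ref{ladder} holds for this walk too.

A \emph{descent} is a first passage to the level one below the starting level, completed while the chain is alive. It ends in a state $l\le n$. For $r=0,1,\dots,\infty$, consider the probability that, starting from $i_0=i$, a descent occurs, ends in state $l$, and precedes the first visit to level $r$. For $r=\infty$ the last condition is void. These probabilities form an $(n+m)\times n$ matrix, whose upper and lower blocks we call $\wh V_r$ and $\wh X_r$. In particular $\wh X_0=0$. We split $\wh X_\infty=\sum_{t\ge1}T_t$ according to the duration $t$ of the descent.

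\begin{lemma}\label{walk}
Put $\Pi=\diag(pI_n,(1-p)I_m)$. For $r=0,1,\dots,\infty$,
\begin{equation}\label{firststep}
\col{\wh V_{r+1}}{\wh X_{r+1}}=P\Pi\col{\wh V_{r+1}}{\wh X_{r+1}}+P(I-\Pi)\col{I}{\wh X_r\wh V_{r+1}}.
\end{equation}
If $p=1/2$, then $X=\wh X_\infty$ satisfies
\begin{equation}\label{coinric}
2X=P_{21}+P_{22}X+XP_{11}+XP_{12}X,
\end{equation}
and
\begin{equation}\label{graded}
2T_1=P_{21},\qquad 2T_{t+1}=P_{22}T_t+T_tP_{11}+\sum_{r+s=t}T_rP_{12}T_s\quad(t\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the first step. If the level does not change, the process starts afresh. If it goes down, the descent is complete. If it goes up, the walk must return to level $0$ and then descend again, both before reaching level $r+1$. This is \eqref{firststep}.

For $p=1/2$ and $r=\infty$, put $K=(I+\wh V_\infty)/2$. The block rows of \eqref{firststep} read $2K-I=(P_{11}+P_{12}X)K$ and $X=(P_{21}+P_{22}X)K$. The first gives $K^{-1}=2I-P_{11}-P_{12}X$, and the second then gives \eqref{coinric}. Replacing $P$ by $zP$ with $0\le z\le1$ replaces $X$ by $\sum_t z^tT_t$. Comparing coefficients gives \eqref{graded}.
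\end{proof}

\section{The existence and uniqueness of the extremal solution in class $\mathbb{G}$}\label{secexist}

Put $\Lin_Z(Y)=(A-ZC)Y+Y(D-CZ)$. Then
\begin{equation}\label{taylor}
\Res(X)=\Res(Z)-\Lin_Z(X-Z)+(X-Z)C(X-Z).
\end{equation}

Let \eqref{nare} be in class $\mathbb{G}$ and let $0<\eta\le\delta$. Let $\wt Q$ have diagonal entries $q_i+\eta/2$ and off-diagonal entries $-|[Q]_{ij}|$. We call the NARE with matrix $\wt Q$ the comparison equation, and mark everything belonging to it with a tilde. Put
\[
\gamma=q+\eta/2,\qquad P=I-\wt Q/\gamma .
\]
Then $P\ge0$, and all its row sums equal $q/\gamma<1$. Take the walk of Lemma~\ref{walk} with this $P$ and $p=1/2$, and put $\wt\Phi=\sum_{t\ge1}T_t$. A descent of duration at least $L$ requires the chain to survive $L$ steps, so
\begin{equation}\label{tail}
\Bigl\|\sum_{t\ge L}T_t\Bigr\|\le(q/\gamma)^L .
\end{equation}
In particular $\|\wt\Phi\|<1$.

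\begin{lemma}\label{jac}
We have $\wt\Res(\wt\Phi)=0$. If $|X|\le Z\le\wt\Phi$, then $\wt\Lin_Z$ is a nonsingular M-matrix, $\Lin_X$ is nonsingular, and $|\Lin_X^{-1}|\le\wt\Lin_Z^{-1}$.
\end{lemma}

\begin{proof}
The first assertion is \eqref{coinric} multiplied by $\gamma$. Together with $\wt Q\one>0$, it gives $(\wt D-\wt C\wt\Phi)\one>0$ and
\[
(\wt A-\wt\Phi\wt C)(\one-\wt\Phi\one)=(\wt A\one-\wt B\one)+\wt\Phi(\wt D\one-\wt C\one)>0.
\]
Hence $\wt D-\wt CZ$ and $\wt A-Z\wt C$ are nonsingular M-matrices, and so is their Kronecker sum $\wt\Lin_Z$. Now apply Lemma~\ref{compare}, taking the numbers $q_{n+i}+q_j+\eta$ as the entries of $\Lambda_1$ and the numbers $[A]_{ii}+[D]_{jj}$ as those of $\Lambda_2$.
\end{proof}

\begin{theorem}\label{exist}
A NARE in class $\mathbb{G}$ has exactly one solution $\Phi$ with $\|\Phi\|\le1$. It is also the only solution for which all eigenvalues of $D-C\Phi$ lie in $\Gamma$.
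\end{theorem}

\begin{proof}
We adapt the argument of \citet{LX}. Let $A'$ and $D'$ be the off-diagonal parts of $A$ and $D$, and define
\[
[F(X)]_{ij}=\frac{[B-A'X-XD'+XCX]_{ij}}{[A]_{ii}+[D]_{jj}}.
\]
If $|X|\le\wt\Phi$, the numerator has modulus at most $(q_{n+i}+q_j+\eta)[\wt\Phi]_{ij}$, so $|F(X)|\le\wt\Phi$. Brouwer's theorem gives a solution $\Phi$ with $|\Phi|\le\wt\Phi$.

If $\|X\|\le1$, then row $i$ of $D'-CX$ has absolute sum at most $q_i$, so the eigenvalues of $D-CX$ lie in $\Gamma$. For every solution $X$, the columns of $\bigl(\begin{smallmatrix}I\\X\end{smallmatrix}\bigr)$ span an invariant subspace on which $H$ acts as $D-CX$. By Gershgorin's theorem, $H$ has exactly $n$ eigenvalues in $\Gamma$. So it has only one invariant subspace of dimension $n$ with eigenvalues in $\Gamma$. This proves both uniqueness statements.
\end{proof}

We call $\Phi$ the extremal solution. When $Q_\omega\one>0$, the two groups of discs lie on opposite sides of the line $\omega\operatorname{Re}z+(1-\omega)\operatorname{Im}z=0$, and $\Phi$ is the extremal solution in the sense of \citet{DLL}.

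\section{Newton's method for the NARE in class $\mathbb{G}$}

Newton's method is
\begin{equation}\label{newtonit}
\Phi_0=0,\qquad \Lin_{\Phi_k}(\Delta_{k+1})=\Res(\Phi_k),\qquad \Phi_{k+1}=\Phi_k+\Delta_{k+1}.
\end{equation}
By \eqref{taylor}, the linear equation in \eqref{newtonit} is equivalent to
\begin{equation}\label{square}
\Res(\Phi_{k+1})=\Delta_{k+1}C\Delta_{k+1}.
\end{equation}

\subsection{The upper bound}

We keep the notation of Section~\ref{secexist}.

\begin{lemma}\label{head}
In class $\mathbb{G}$, the iteration \eqref{newtonit} is well defined for \eqref{nare} and for the comparison equation. For all $k\ge0$,
\[
|\Delta_{k+1}|\le\wt\Delta_{k+1},\qquad \sum_{t<2^{k+1}-1}T_t\le\wt\Phi_k\le\wt\Phi .
\]
\end{lemma}

\begin{proof}
Suppose that $|\Phi_k|\le\wt\Phi_k\le\wt\Phi$ and $|\Res(\Phi_k)|\le\wt\Res(\wt\Phi_k)$, as is true for $k=0$. By Lemma~\ref{jac}, both next steps are defined and $|\Delta_{k+1}|\le\wt\Delta_{k+1}$. By \eqref{taylor},
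\[
\wt\Lin_{\wt\Phi_k}(\wt\Phi-\wt\Phi_{k+1})=(\wt\Phi-\wt\Phi_k)\wt C(\wt\Phi-\wt\Phi_k)\ge0,
\]
so $\wt\Phi_{k+1}\le\wt\Phi$. With \eqref{square}, this gives the hypothesis for $k+1$.

The lower bound for $\wt\Phi_k$ is trivial for $k=0$. Suppose that $Z=\sum_{t<L}T_t\le\wt\Phi_k$, and put $Z'=\sum_{t<2L+1}T_t$. Sum the formulas \eqref{graded} for $T_1,\dots,T_{2L}$. No product $T_rP_{12}T_s$ with $r,s\ge L$ occurs, so
\[
\wt\Res(Z')\ge(Z'-Z)\wt C(Z'-Z).
\]
On the other hand, \eqref{square} gives $\wt\Res(\wt\Phi_{k+1})\le(\wt\Phi_{k+1}-Z)\wt C(\wt\Phi_{k+1}-Z)$. By \eqref{taylor}, these two inequalities say that
\[
\wt\Lin_Z(Z'-Z)\le\wt\Res(Z)\le\wt\Lin_Z(\wt\Phi_{k+1}-Z).
\]
Since $\wt\Lin_Z^{-1}\ge0$, we get $Z'\le\wt\Phi_{k+1}$.
\end{proof}

\begin{theorem}\label{newton}
Let the NARE \eqref{nare} be in class $\mathbb{G}$. For all $k\ge0$, the Newton iterates satisfy
\begin{equation}\label{main}
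\|\Res(\Phi_k)\|\le100\,q\,2^{-k/2}.
\end{equation}
Moreover, $\|\Phi_k\|<1$ and
\begin{equation}\label{forward}
\|\Phi-\Phi_k\|\le\Bigl(\frac{2q}{2q+\delta}\Bigr)^{2^{k+1}-1}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{head}, $\sum_k|\Delta_k|\le\wt\Phi$. So $\|\Phi_k\|<1$ and the iterates converge. By \eqref{square} and Theorem~\ref{exist}, the limit is $\Phi$. Also $|\Phi-\Phi_k|\le\wt\Phi-\wt\Phi_k$. Lemma~\ref{head} and \eqref{tail}, with $\eta=\delta$, give \eqref{forward}.

Since $\Res(\Phi_0)=B$ and $\|\Delta_k\|\le1$, we always have $\|\Res(\Phi_k)\|\le q$. So it suffices to prove \eqref{main} for $k\ge6$. Put $L=2^k-1$ and $T=\sum_{t\ge L}T_t$. Lemma~\ref{head} gives $|\Delta_k|\le\wt\Phi-\wt\Phi_{k-1}\le T$, and hence
\[
|\Res(\Phi_k)|\le\gamma\,TP_{12}T.
\]
By the strong Markov property, a row sum of $TP_{12}T$ is the probability that three things happen in succession: a descent of duration at least $L$, one step to a state larger than $n$, and a descent of duration at least $L$ from the level then reached. The middle step cannot lower the level. So on this event $S$ first reaches $-1$ at a finite time $\tau\ge L$, and it does not reach $-2$ by time $\tau+L$. Lemma~\ref{ladder} for $-S$, with $p=1/2$, gives
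\[
\|\Res(\Phi_k)\|\le\frac{99\,\gamma}{\sqrt{2^k-1}}\le100\,\gamma\,2^{-k/2}.
\]
The iterates $\Phi_k$ do not depend on $\eta$, and $\gamma\to q$ as $\eta\to0$.
\end{proof}

\begin{corollary}
Let \eqref{nare} be in class $\mathbb{H}^\omega$ and put $d=\max_i[Q_\omega]_{ii}$. For every $v=\bigl(\begin{smallmatrix}v_1\\v_2\end{smallmatrix}\bigr)>0$ with $v_1\in\mathbb{R}^n$ and $Q_\omega v>0$,
\[
|\Res(\Phi_k)|\,v_1\le100\,d\,2^{-k/2}\,v_2 .
\]
If $Q_\omega$ is symmetric, the spectral norm of $\Res(\Phi_k)$ is at most $100\,d\,2^{-k/2}$.
\end{corollary}

\begin{proof}
The matrix $\diag(v)^{-1}Q\diag(v)$ defines an equation in class $\mathbb{G}$ with radii less than $d$. Its Newton residuals are $\diag(v_2)^{-1}\Res(\Phi_k)\diag(v_1)$, so the first bound follows from \eqref{main}. If $Q_\omega$ is symmetric, the same argument for the transposed equation gives $|\Res(\Phi_k)|^Tv_2\le100\,d\,2^{-k/2}v_1$. The Schur test completes the proof.
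\end{proof}

\begin{remark}
1. The iterate $\Phi_k$ solves exactly the equation in which $B$ is replaced by $B-\Res(\Phi_k)$. So for every equation in class $\mathbb{G}$, of any size, $94$ steps give a backward error below $10^{-12}\|Q\|$.

2. Since $\delta$ does not appear in \eqref{main}, that bound extends by continuity to every $Q$ in the closure of class $\mathbb{G}$ for which $\Lin_{\Phi_0},\dots,\Lin_{\Phi_{k-1}}$ are nonsingular. By \citet{GH}, this includes all irreducible singular M-matrices with $Q\one=0$, critical or not.
\end{remark}

\subsection{The lower bound}\label{seclower}

Let $w$ be a word in the letters $\up$ (up) and $\dn$ (down). Let $U$ be the shift matrix indexed by the positions of $w$, with ones in the entries $(i,i+1)$ and zeros elsewhere. The \emph{equation of $w$} is the NARE with $Q=I-U$, where the down positions index the block $D$ and the up positions index the block $A$. We keep the positions as labels. Thus $[B]_{r,r+1}=1$ at each peak $\up\dn$, and $[C]_{r,r+1}=1$ at each valley $\dn\up$.

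We attach a random path to $w$. Its $i$th step goes up or down according to the $i$th letter, and the step lengths are independent exponential variables of mean one. The \emph{excursion} from an up position $i$ starts with step $i$ and ends when the path first returns to its starting height, if it does so.

The valley heights of any stretch of the path are almost surely distinct, and they determine a binary tree. If there is no valley, the tree is a leaf $\bullet$. Otherwise it is $(\tr_1,\tr_2)$, where $\tr_1$ and $\tr_2$ are the trees of the valleys before and after the lowest one. The \emph{order}, or Strahler order, of a leaf is $1$. If $\tr_1$ and $\tr_2$ have orders $x$ and $y$, then $(\tr_1,\tr_2)$ has order
\[
x\star y=\begin{cases}\max(x,y),&x\ne y,\\x+1,&x=y.\end{cases}
\]
Define $X^\bullet=\Lin_0^{-1}(B)$ and $X^{(\tr_1,\tr_2)}=\Lin_0^{-1}(X^{\tr_1}CX^{\tr_2})$, where $\Lin_0^{-1}(M)=\int_0^\infty e^{-Ay}Me^{-Dy}\,dy$. The next lemma is a special case of the interpretations in \citet{BOT} and \citet{EKLb}. We include its proof.

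\begin{lemma}\label{trees}
For the equation of a word, the following hold.
\begin{enumerate}
\item $[X^\tr]_{il}$ is the probability that the excursion from $i$ ends during step $l$ and has tree $\tr$.
\item All operators $\Lin_{\Phi_k}$ are nonsingular, and $\Delta_k$ is the sum of $X^\tr$ over the trees of order $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_i,\dots,x_{l-1}$ be the step lengths and let $x_l$ be the part of step $l$ that the excursion uses. The probability in part 1 is the integral of $e^{-(x_i+\dots+x_l)}\,dx_i\cdots dx_{l-1}$ over the excursions with tree $\tr$. Also, $[e^{-Ay}]_{ii'}$ equals $e^{-y}y^{i'-i}/(i'-i)!$ if $i\le i'$ and the steps $i,\dots,i'$ all go up, and it is zero otherwise. This is the corresponding integral over the monotone rises to height $y$. The same holds for $e^{-Dy}$ and monotone falls.

If $\tr=\bullet$, cut the excursion at its peak, of height $y$. If $\tr=(\tr_1,\tr_2)$, cut it at the height $y$ of its lowest valley, into a monotone rise, two excursions with trees $\tr_1$ and $\tr_2$, and a monotone fall. Take $y$ and the free lengths of the pieces as new variables. This linear change of variables and its inverse have integer coefficients, so its Jacobian is one. The integral factorizes into the $(i,l)$ entry of $\int e^{-Ay}Me^{-Dy}\,dy$, with $M=B$ or $M=X^{\tr_1}CX^{\tr_2}$. Part 1 follows by induction.

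Only finitely many $X^\tr$ are nonzero. Let $Z_k$ be their sum over the trees of order at most $k$, so that $Z_0=0$. A tree $(\tr_1,\tr_2)$ has order at most $k+1$ exactly when both subtrees have order at most $k+1$ and not both have order $k+1$. Thus
\[
\Lin_0(Z_{k+1})=B+Z_{k+1}CZ_{k+1}-(Z_{k+1}-Z_k)C(Z_{k+1}-Z_k),
\]
which is \eqref{square}. The matrices $A-Z_kC$ and $D-CZ_k$ are upper triangular with unit diagonal. So $\Lin_{Z_k}$ is nonsingular and $Z_k=\Phi_k$.
\end{proof}

A tree of order $k$ has at least $2^{k-1}$ leaves. We now produce order exactly $k$, despite the random step lengths, with a word that is not much longer. Let $w_0$ be the empty word and put
\[
w_{j+1}=w_j\,\dn^{h_j}\up^{h_j}\,w_j,\qquad h_j=\lceil2^{2j/3}\rceil .
\]
For $j\ge1$ the length of $w_j$ is $2^j\sum_{i<j}2^{-i}h_i$, which lies between $2^j$ and $7\cdot2^j$. The word $w_j$ has $2^j-1$ valleys. So the order $s_j$ of its tree satisfies $1\le s_j\le j+1$.

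\begin{lemma}\label{order}
For every sufficiently large $k$ there is a $j$ with $k-1\le j\le k+\log_2\log_2k+O(1)$ and $\Prob(s_j=k)\ge1/15$.
\end{lemma}

\begin{proof}
The proof has three steps.

(i) \emph{The middle valley is almost always the lowest.} Let $\pi_j$ be the probability that the middle valley of $w_{j+1}$ is not its lowest valley. Its mean height is $-h_j$, and all the others have mean height at least $-h_{j-1}$. An exponential variable $\xi$ of mean one satisfies $\mathbb Ee^{\lambda(\xi-1)}\le e^{\lambda^2}$ for $|\lambda|\le1/2$. So in a word of length $\ell$, a given height differs from its mean by $x$ or more with probability at most $2e^{-x^2/(4\ell)}$, for $0<x\le\ell$. Taking $x=(h_j-h_{j-1})/2$ gives $\pi_j\le2^{j+2}\exp(-c\,2^{j/3})$ for large $j$, with an absolute $c>0$. Fix a power of two $J_0\ge8$ such that $\pi_j\le2^{-j^2}$ for all $j\ge J_0$.

Outside an event of probability $\pi_j$, we have $s_{j+1}=s'\star s''$, where $s'$ and $s''$ are the orders of the two copies of $w_j$. These are independent and distributed as $s_j$.

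(ii) \emph{The order is nearly maximal.} Put $g_j(i)=\Prob(s_j\le j-i)$. If $s'\star s''\le j+1-i$, then both orders are at most $j+1-i$ and one is at most $j-i$. Hence
\begin{equation}\label{grec}
g_{j+1}(i)\le2g_j(i)g_j(i-1)+\pi_j .
\end{equation}
Put $J_{r+1}=J_r^2/4$ and $i_r=2J_0+r$. We claim that $g_j(i_r)\le2^{-J_r}$ for $J_r\le j\le2J_r$. For $r=0$ the left side is zero. Assume the claim for $r$ and write $J=J_r$. Apply \eqref{grec} with $i=i_{r+1}$. The factor $2g_j(i_r)$ is at most $2^{1-J}$ for $J\le j<2J$, and it is always at most $2$. So, for $j\ge2J$,
\[
g_j(i_{r+1})\le2^{j-2J}\Bigl(2^{J(1-J)}+\sum_{l\ge J}\pi_l\Bigr)\le2^{j-J^2}.
\]
Thus $g_j(i_{r+1})\le2^{-J_{r+1}}$ on the whole range $2J_r\le j\le2J_{r+1}$. Since $J_{r+1}\ge2J_r$, this proves the claim for $r+1$. These ranges cover all $j\ge2J_0$, and $J_r\ge2^{2^r}$. Therefore
\[
\Prob\bigl(s_j>j-2J_0-1-\log_2\log_2j\bigr)\ge1/2\qquad(j\ge2J_0).
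\]
For large $k$, the number $j_1=k+\lceil\log_2\log_2k\rceil+2J_0+2$ is at most $2k$, and so $\Prob(s_{j_1}\ge k)\ge1/2$.

(iii) \emph{The value $k$ is not skipped.} Put $s^*_{k-1}=s_{k-1}$. For $j\ge k-1$, define $s^*_{j+1}$ by applying $\star$ to the values of $s_j^*$ on the two copies of $w_j$. By (i), for $k-1\le j\le2k$,
\[
\Prob(s_j\ne s_j^*)\le2^{2k}\sum_{l\ge k-1}\pi_l=o(1)\qquad(k\to\infty).
\]
Put $u_j=\Prob(s_j^*\ge k)$ and $v_j=\Prob(s^*_j\ge k+1)$. Then
\[
v_{k-1}=0,\qquad u_{j+1}\ge2u_j-u_j^2,\qquad v_{j+1}\le2v_j+u_j^2 .
\]
If $u_j<1/5$ and $v_j\le u_j^2$, then $v_{j+1}\le3u_j^2\le u_{j+1}^2$. Let $j\ge k-1$ be the first index with $u_j\ge1/5$. By (ii), $j\le j_1$, and by the preceding inequalities $v_j\le3/25$. Hence $\Prob(s_j=k)\ge2/25-o(1)\ge1/15$.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For every $k\ge2$ there is a NARE in class $\mathbb{M}$, with $Q\one>0$, unit diagonal and $m+n=O(2^k\log k)$, such that
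\[
\|\Res(\Phi_l)\|\ge\frac{c\,2^{-k/2}}{\sqrt{\log k}}\quad(0\le l\le k),\qquad \|\Phi_k-\Phi_{k-1}\|\ge c .
\]
\end{theorem}

\begin{proof}
First let $k\ge k_0$, where $k_0$ is a large absolute constant. Take $j$ from Lemma~\ref{order} and let $\ell$ be the length of $w_j$, so that $2^{k-1}\le\ell=O(2^k\log k)$. Consider the equation of the word
\[
\up^\ell\,w_j\,\dn^\ell\ \up^\ell\,w_j\,\dn^{2\ell}.
\]
It has a valley between the positions $r=3\ell$ and $r+1$, so $[C]_{r,r+1}=1$.

By Lemma~\ref{order} and Kolmogorov's inequality, with probability at least $1/15-1/36>1/30$ the first copy of $w_j$ has order $k$ and all its heights, measured from its start, are within $6\sqrt\ell$ of their means. These means are at least $-h_{j-1}=-o(\ell)$, and the final one is zero. Independently, with probability at least $3/4$, the initial rise is within $2\sqrt\ell$ of $\ell$. When both events occur, the path stays positive until the fall $\dn^\ell$ begins, and this fall starts at a height $y$ with $|y-\ell|\le8\sqrt\ell$. It reaches zero during its last step with probability
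\[
\frac{e^{-y}y^{\ell-1}}{(\ell-1)!}\ge\frac{c_1}{\sqrt\ell},
\]
by Stirling's formula, with an absolute $c_1>0$. The valleys of this excursion are those of $w_j$. Lemma~\ref{trees} therefore gives $[\Delta_k]_{1r}\ge c_1/(40\sqrt\ell)$.

The same argument applies to the excursion from $r+1$. There the fall has $2\ell$ steps and reaches the starting height with probability $1-o(1)$. So row $r+1$ of $\Delta_k$ has sum at least $1/50$. By \eqref{square},
\[
\|\Res(\Phi_k)\|\ge\frac{c_1}{2000\sqrt\ell},\qquad\|\Delta_k\|\ge\frac1{50}.
\]
Replace $I-U$ by $I-\rho U$ with $\rho<1$ close to $1$. Then $Q\one>0$, and by continuity both bounds hold with half the constants.

Now take the direct sum of the equations just constructed for $k_0,\dots,k$. Newton's method acts on each summand separately, so the residual bound holds for $k_0\le l\le k$. In the summand for $k_0$ the residuals with $l<k_0$ are nonzero, since a zero residual stays zero. They are covered by decreasing $c$. For $k<k_0$ we use that summand alone and decrease $c$ again.
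\end{proof}

Theorems~\ref{newton} and~\ref{lower} together determine the worst-case number of steps.

\begin{corollary}
Let $k(\varepsilon)$ be the supremum, over all equations of all sizes in class $\mathbb{G}$, of the first $k$ with $\|\Res(\Phi_k)\|\le\varepsilon q$. As $\varepsilon\to0$,
\[
2\log_2\frac1\varepsilon-\log_2\log_2\log_2\frac1\varepsilon-O(1)\le k(\varepsilon)\le2\log_2\frac1\varepsilon+15 .
\]
The same bounds hold if the supremum is restricted to class $\mathbb{M}$ with $Q\one>0$.
\end{corollary}

The second inequality in Theorem~\ref{lower} shows that no bound for the forward error can tend to zero uniformly on these classes.

\section{The fixed-point iterative methods for the NARE in class $\mathbb{G}$}

Splittings $A=A_1-A_2$ and $D=D_1-D_2$ give the iteration
\begin{equation}\label{fp}
\Phi_0=0,\qquad A_1\Phi_{k+1}+\Phi_{k+1}D_1=B+A_2\Phi_k+\Phi_kD_2+\Phi_kC\Phi_k .
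\end{equation}
Following \citet{DLL}, we call it TFP if $A_1=A$ and $D_1=D$, JFP if $A_1$ and $D_1$ are the diagonal parts, and GSFP if each of them is the lower or upper triangular part. They proved linear convergence for each fixed equation with $Q_\omega\one>0$. In contrast with Newton's method, there is no uniform rate, however slow.

\begin{theorem}\label{fixed}
For each of TFP, JFP and GSFP and for every $k\ge1$, there is a NARE in class $\mathbb{M}$, with $Q\one>0$ and diagonal entries at most one, for which \eqref{fp} gives $\|\Res(\Phi_k)\|\ge1/3$.
\end{theorem}

\begin{proof}
Let $U$ be the $m\times m$ shift, let $e_m$ be the last unit vector, and take
\begin{equation}\label{chain}
n=1,\qquad A=I-\rho U,\qquad B=\rho e_m,\qquad C=0,\qquad D=1-\rho,\qquad 0<\rho<1 .
\end{equation}
For JFP we have $\Res(\Phi_k)=(\rho U/(2-\rho))^kB$. If $m>k$, its norm tends to $1$ as $\rho\to1$. GSFP coincides with JFP on this example, after reversing the order of the indices if necessary.

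For TFP, take the equation of the word $\up\dn\,(\up^{2h}\dn^h)^k\,\dn^{2kh}$. Give a leaf height one. By induction, $\Phi_k$ is the sum of $X^\tr$ over the trees of height at most $k$. Hence
\[
\Res(\Phi_k)=\Phi_kC\Phi_k-\Phi_{k-1}C\Phi_{k-1}\ge X^\bullet C(\Phi_k-\Phi_{k-1}).
\]
Here $[X^\bullet]_{12}=1/2$ and $[C]_{23}=1$. As $h\to\infty$, with probability tending to one, the excursion from position $3$ ends in the final fall and has $k-1$ valleys of increasing heights. Its tree then has height $k$. By Lemma~\ref{trees}, $\|\Res(\Phi_k)\|\ge1/2-o(1)$. Fix a large $h$ and replace $I-U$ by $I-\rho U$ with $\rho<1$ close to $1$.
\end{proof}

\section{Doubling algorithms for the NARE in class $\mathbb{G}$}

\subsection{General framework}

For complex parameters $\alpha$ and $\beta$, put
\[
s=\alpha+\beta,\qquad N=\diag(\beta I_n,\alpha I_m)-Q=\begin{pmatrix}N_D&C\\B&N_A\end{pmatrix}.
\]
The initial matrices of ADDA can be written as
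\[
\begin{pmatrix}-E_0&G_0\\H_0&-F_0\end{pmatrix}=(sI-N)^{-1}N,
\]
and the iteration is
\begin{equation}\label{dbl}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k .
\end{aligned}
\end{equation}
SDA is the case $\alpha=\beta$. We say that $\alpha$ and $\beta$ satisfy the \emph{disc condition} with radii $a,b>0$ if
\begin{equation}\label{disc}
a+b=|\alpha+\beta|,\qquad |\beta-[Q]_{ii}|+q_i<b\quad(i\le n),\qquad|\alpha-[Q]_{ii}|+q_i<a\quad(i>n).
\end{equation}
By the triangle inequality, the equation is then in class $\mathbb{G}$. Section~\ref{secpar} gives such parameters whenever $Q_\omega\one>0$. We write
\[
\vartheta=\frac1b\max_{i\le n}\bigl(|\beta-[Q]_{ii}|+q_i\bigr)<1 .
\]

\subsection{The residual of ADDA and SDA}

\begin{theorem}\label{adda}
Under the disc condition \eqref{disc}, ADDA is well defined. For all $k\ge0$ we have $\|G_k\|\le\vartheta$, $\|H_k\|\le1$, $\|\Phi-H_k\|\le\vartheta^{2^k}$ and
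\[
\|\Res(H_k)\|\le60\,b\,\sqrt{1+b/a}\;2^{-k/2}.
\]
\end{theorem}

\begin{proof}
The proof has four steps. Put
\[
P=\diag(bI_n,aI_m)^{-1}|N|,\qquad p=\frac b{a+b}.
\]
Then $\|P\|<1$, and the first $n$ row sums of $P$ are at most $\vartheta$. We use the walk of Lemma~\ref{walk} with these $P$ and $p$. In this proof, a tilde refers to the real equation with matrix $\diag(bI_n,aI_m)-|N|$ and parameters $a,b$ in place of $\alpha,\beta$. Thus $\wt N=|N|$ and $\wt s=|s|$.

(i) \emph{The iteration is well defined.} Put
\[
M_k=\begin{pmatrix}(-a/b)^{2^k}E_k&G_k\\H_k&(-b/a)^{2^k}F_k\end{pmatrix}.
\]
Its blocks also satisfy \eqref{dbl}, and
\begin{equation}\label{M0}
M_0=\diag(bI_n,aI_m)^{-1}(sI-N)^{-1}N\diag(aI_n,bI_m).
\end{equation}
The Neumann series gives $|M_0|\le\wt M_0=(I-P\Pi)^{-1}P(I-\Pi)$. Since $\wt M_0=P(I-\Pi+\Pi\wt M_0)$, we get $\|\wt M_0\|\le\|P\|\max(1,\|\wt M_0\|)$. Hence $\|M_0\|\le\|\wt M_0\|<1$, and the first block row of $M_0$ has norm at most $\vartheta$.

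Suppose that $M_k$ has these two properties. Then the step \eqref{dbl} is defined. For any $u_0$ and $v_2$, the system
\begin{equation}\label{scatter}
\col{u_1}{v_0}=M_k\col{u_0}{v_1},\qquad\col{u_2}{v_1}=M_k\col{u_1}{v_2}
\end{equation}
has a unique solution, and eliminating $u_1$ and $v_1$ gives
\begin{equation}\label{scatter2}
\col{u_2}{v_0}=M_{k+1}\col{u_0}{v_2}.
\end{equation}
As $\|M_k\|<1$, the largest of the norms of the six vectors is that of $u_0$ or $v_2$. So $M_{k+1}$ has the same two properties.

(ii) \emph{An auxiliary iteration.} We use a two-parameter form of the alternately linearized implicit iteration of \citet{BGX}. Note that $\Res(X)=\row XI N\bigl(\begin{smallmatrix}I\\X\end{smallmatrix}\bigr)-sX$. Given $X$ with $\|X\|\le1$, define $Y$ and $X'$ by the linear equations
\[
sY=\row XI N\col IY,\qquad sX'=\row{X'}I N\col IY .
\]
Since $\|\row XI N\|<a+b=|s|$, the first has a unique solution, and $\|Y\|\le1$. Then $\|N_D+CY\|<b$ and $\|B+N_AY\|<a$. So the second has a unique solution, and $\|X'\|\le1$. Subtraction gives
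\begin{equation}\label{ali}
\begin{aligned}
\Res(X)&=(sI-N_A-XC)(Y-X),&\Res(Y)&=(Y-X)(N_D+CY),\\
\Res(Y)&=(X'-Y)(sI-N_D-CY),&\Res(X')&=(N_A+X'C)(X'-Y).
\end{aligned}
\end{equation}
Let $X_0=0$ and $X_{r+1}=X_r'$. Use the four identities in turn for the complex and for the real equation, and expand the two inverses in Neumann series. By induction,
\begin{equation}\label{dom}
|X_r|\le\wt X_r,\qquad|\Res(X_r)|\le\wt\Res(\wt X_r).
\end{equation}

Put $W=(N_D+CY)(sI-N_D-CY)^{-1}$. The two formulas for $\Res(Y)$ give $X'-Y=(Y-X)W$, that is, $Y(I+W)=X'+XW$. Since $I+W=s(sI-N_D-CY)^{-1}$, it follows that
\begin{equation}\label{pencil}
N\col{I+W}{X'+XW}=N\col IY(I+W)=s\col W{X'} .
\end{equation}
By \eqref{M0}, this is equivalent to
\begin{equation}\label{rel}
M_0\col I{XV}=\col V{X'},\qquad V=\frac abW .
\end{equation}
Multiplying \eqref{pencil} on the left by $\row XI$, we also get
\begin{equation}\label{resid}
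\Res(X')+\Res(X)W=(X'-X)(N_D+CX').
\end{equation}

(iii) \emph{Identification of the iterates.} Suppose that $M_k$ satisfies the relation in \eqref{rel} for two triples $(X,V_1,X')$ and $(X',V_2,X'')$. Substitute
\[
(u_0,u_1,u_2)=(I,\,V_2,\,V_1V_2),\qquad(v_0,v_1,v_2)=(X'',\,X'V_2,\,XV_1V_2)
\]
in \eqref{scatter}. By \eqref{scatter2}, $M_{k+1}$ satisfies the relation for $(X,V_1V_2,X'')$. So $M_k$ carries out $2^k$ steps of the auxiliary iteration. Starting from $X=0$ gives $H_k=X_{2^k}$.

Starting from $X=\Phi$, we have $Y=X'=\Phi$ and $\|V\|\le a\vartheta/(a+b-\vartheta b)\le\vartheta$. The second block row of the relation for $M_k$ gives $\Phi-H_k=(-b/a)^{2^k}F_k\Phi V^{2^k}$. Hence $\|\Phi-H_k\|\le\vartheta^{2^k}$.

For $\|X\|\le1$, the relation in \eqref{rel} determines $V$ and $X'$ uniquely, because $\|G_0X\|<1$. For the real equation it is the same relation as \eqref{firststep}. Therefore $\wt X_r=\wh X_r$ for all $r$.

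(iv) \emph{The residual.} Put $t=2^k$. For the real equation, both terms on the left of \eqref{resid} are nonnegative along the sequence $\wt X_r$. With \eqref{dom}, this gives
\[
\|\Res(H_k)\|\le\|\wt\Res(\wh X_t)\|\le b\,\|\wh X_t-\wh X_{t-1}\| .
\]
A row sum of $\wh X_t-\wh X_{t-1}$ is the probability of an event $\mathcal E$ on which the walk reaches level $t-1$ and then falls to $-1$ before reaching level $t$. For $k\le11$ the bound $\Prob(\mathcal E)\le1$ suffices. So let $t\ge4096$, and put $L=\lceil3t/(4p)\rceil$.

If $\tau_{t-1}<L$, then at least $t-1$ of the first $L$ coins equal one. If $\mathcal E$ occurs and $\tau_t\le\tau_{t-1}+L$, the same is true of the $L$ coins following $\tau_{t-1}$. Since $Lp\le3t/4+1$, Chebyshev's inequality bounds each of these two probabilities by $t/(t/5)^2=25/t$. The rest of $\mathcal E$ is covered by Lemma~\ref{ladder}. Thus
\[
\Prob(\mathcal E)\le\frac{50}t+\frac{49.5}{\sqrt{3t(1-p)/4}}\le\frac{60}{\sqrt{t(1-p)}},
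\]
and $1/(1-p)=1+b/a$.
\end{proof}

The order $2^{-k/2}$ is attained by SDA with its standard parameter, the largest diagonal entry of $Q$.

\begin{theorem}\label{sdalower}
For every $k\ge0$ there is a NARE in class $\mathbb{M}$ with $Q\one>0$ and $\max_i[Q]_{ii}=1$, satisfying \eqref{disc} with $\alpha=\beta=a=b=1$, for which SDA gives $\|\Res(H_l)\|\ge\frac15\,2^{-l/2}$ for $0\le l\le k$.
\end{theorem}

\begin{proof}
Take \eqref{chain} with $m=2^{k+1}+1$, and put $t=2^l$. By \eqref{ali}, $\Res(H_l)=\Res(X_t)$ tends to $(U(2I-U)^{-1})^te_m$ as $\rho\to1$. Entry $m-2t$ of this vector is the coefficient of $z^{2t}$ in $(z/(2-z))^t$. This coefficient is $\frac12\binom{2t}t4^{-t}\ge1/(4\sqrt t)$. Choose $\rho$ close enough to $1$.
\end{proof}

\subsection{Choice of the parameters and SDA-ss}\label{secpar}

Let $Q_\omega\one>0$, and let $\zeta$ be the complex number of modulus one whose real and imaginary parts are nonnegative and proportional to $\omega$ and $1-\omega$. Then $\operatorname{Re}(\bar\zeta[Q]_{ii})\ge[Q_\omega]_{ii}>q_i$. Put
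\[
\psi_i=\frac{|[Q]_{ii}|^2-q_i^2}{2\bigl(\operatorname{Re}(\bar\zeta[Q]_{ii})-q_i\bigr)}>q_i .
\]
Squaring shows that $|r\zeta-[Q]_{ii}|<r-q_i$ for every $r>\psi_i$. So \eqref{disc} holds for
\begin{equation}\label{choice}
\alpha=a\zeta,\qquad\beta=b\zeta,\qquad a>\max_{i>n}\psi_i,\qquad b>\max_{i\le n}\psi_i .
\end{equation}
For $\omega=1$, this is the parameter range in \citet[Section~6.4.1]{DLL} without its endpoints.

SDA-ss is the iteration \eqref{dbl} with the initial matrices
\begin{equation}\label{ssinit}
\begin{aligned}
E_0&=I-\beta^{-1}\bigl(D-C(\beta I+A)^{-1}B\bigr),&\quad G_0&=C(\beta I+A)^{-1},\\
H_0&=(\beta I+A)^{-1}B,&F_0&=\beta(\beta I+A)^{-1}.
\end{aligned}
\end{equation}
The bounds of Theorem~\ref{adda} do not deteriorate as $a\to\infty$, and this lets us pass to SDA-ss.

\begin{theorem}\label{ss}
Let \eqref{nare} be in class $\mathbb{H}^\omega$ with $Q_\omega\one>0$, and let $\beta=b\zeta$ with $b>\max_{i\le n}\psi_i$. Then SDA-ss is well defined, and for all $k\ge0$,
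\[
\|\Phi-H_k\|\le\vartheta^{2^k},\qquad\|\Res(H_k)\|\le60\,b\,2^{-k/2}.
\]
\end{theorem}

\begin{proof}
The matrix $\beta I+A$ is strictly diagonally dominant, so \eqref{ssinit} is defined. For the parameters \eqref{choice}, formula \eqref{M0} becomes
\[
M_0=\bigl(I-\diag(\beta^{-1}I_n,\alpha^{-1}I_m)Q\bigr)\bigl(I+\diag(\alpha^{-1}I_n,\beta^{-1}I_m)Q\bigr)^{-1}.
\]
As $a\to\infty$, its blocks tend to the matrices \eqref{ssinit}. By Theorem~\ref{adda}, the ADDA iterates satisfy $\|G_k\|\,\|H_k\|\le\vartheta<1$, and $\vartheta$ does not depend on $a$. By induction on $k$, each step of SDA-ss is defined and its iterates are the limits of the blocks of $M_k$. Both bounds follow from Theorem~\ref{adda} in the limit.
\end{proof}

\section{Conclusions}

For complex NAREs whose two groups of Gershgorin discs are disjoint, Newton's method from zero reduces the residual to $\varepsilon q$ within $2\log_2(1/\varepsilon)+15$ steps for every $0<\varepsilon\le1$, whatever the dimension and the gap. The factor $2$ is optimal, already for real M-matrix equations. Under the disc condition the doubling algorithms obey a bound with the same rate. Their constant is governed by the radii $a$ and $b$, and $b$ can be much larger than $q$ when the diagonal entries are spread out in the complex plane. The three basic fixed-point iterations have no uniform rate.

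The dimension-free and gap-free bounds concern the residual, and hence the backward error. Theorem~\ref{lower} rules out such a bound for the forward error of Newton's method. The lower bounds apply to the iterations as stated, and not to shifted or otherwise modified versions. We have not optimized the constants $100$ and $60$, and we do not know whether the factor $\sqrt{\log k}$ in Theorem~\ref{lower} can be removed.

\end{document}
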